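# Circumscription in the Guarded Fragment with Hierarchical Functions: From Ackermann to ε₀

Claude

*Autonomous unpublished manuscript*

## Abstract

We add many-sorted function symbols to the circumscribed guarded fragment GF, which Lutz and Manière showed to be Tower-complete. Only unary predicates are minimized or fixed. Function symbols are held fixed, like constants, and enter guards only through equations $x=t$. We prove that circumscribed consequence is decidable exactly when the function symbols are *hierarchical*, meaning that they are unary and arrange the sorts into a forest. At height $h\ge1$ the problem is complete for the fast-growing class $\mathbf F_{\Omega_h}$, where $\Omega_h$ is a tower of $h$ omegas. One function between two sorts thus makes it Ackermann-complete. When the hierarchy is part of the input, the problem is $\mathbf F_{\varepsilon_0}$-complete, and Peano arithmetic cannot prove the termination of any algorithm for it. The same holds for atomic queries and unions of conjunctive queries. On databases that encode words, fixed ontologies and queries define exactly the primitive recursive languages at height one. Over all heights, they define exactly the languages that are provably decidable in Peano arithmetic.

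## 1 Introduction

Circumscription (McCarthy 1980) draws conclusions from those models in which selected predicates are as small as possible. There is a standard recipe for adding it to a decidable logic: minimize or fix only unary predicates, and let all others vary. Bonatti, Lutz, and Wolter (2009) established this for description logics and showed that fixing binary predicates causes undecidability. Lutz and Manière (2024) extended the recipe to FO², C², and the guarded fragment GF. They found that circumscribed GF is Tower-complete.

The recipe has a price, since no relationship between objects is protected from minimization. A model can be defeated by one in which items have moved to other boxes, or employees to other departments. Such relationships are often functions, and circumscription ordinarily holds function symbols fixed. This raises a question: *which function symbols can be added to circumscribed GF without losing decidability, and what do they cost?*

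We answer it for all many-sorted signatures. We keep the restriction to unary minimized and fixed predicates, and admit function symbols in guards only through equations $x=t$. Call a signature *hierarchical* if its function symbols are unary, at most one leaves each sort, and they form no cycle. Its *height* is the length of the longest chain of function symbols. Let $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$. The results are as follows.

| Function symbols | Combined complexity | Data complexity |
|---|---|---|
| none (Lutz and Manière 2024) | Tower-complete | elementary |
| hierarchical, height 1 | Ackermann-complete | primitive recursive |
| hierarchical, height $h\ge1$ | $\mathbf F_{\Omega_h}$-complete | $\mathcal F_{<\Omega_h}$ |
| hierarchical, any height | $\mathbf F_{\varepsilon_0}$-complete | $\mathcal F_{<\varepsilon_0}$ |
| not hierarchical | undecidable | not studied |

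The middle column covers consequence, atomic queries, and unions of conjunctive queries. The classes in the right column are exact: each fixed ontology and query lies in the class, and each language in the class reduces to one of them. Without circumscription, satisfiability over hierarchical signatures stays in 2Exp, so the entire increase is due to minimization.

The upper bound of Lutz and Manière rests on shrinking a model $\mathfrak A$ to a finite model $\mathfrak B$ that realizes no unary type more often. With hierarchical functions a model is a forest, and we need a stronger condition:

> $(\Diamond)$ The forest of $\mathfrak A$ maps onto that of $\mathfrak B$, preserving unary types and sending the children of each element *onto* the children of its image.

Like Lutz and Manière, we raise a counting threshold until the construction stabilizes. Their number of rounds is bounded by the number of types. Here, each new threshold reveals new types of subtrees, and the main work is to find an ordinal measure that still decreases and is small enough to be tight.

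Our lower bound needs only one minimized predicate. We store a descending sequence of ordinals as trees in the fixed functions. Since no tree embeds into a later one, a GF ontology can force the roots to be visited in order. The roots visited so far serve as workspace for computing the next tree.

Known $\mathbf F_{\varepsilon_0}$-complete problems come from verification (Haase, Schmitz, and Schnoebelen 2014; Decker and Thoma 2016). Balasubramanian and Schmidt (2026) use the classes $\mathbf F_{\Omega_h}$ for nested reset counter systems and bound the length of bad sequences of bounded-height trees under embedding. Condition $(\Diamond)$ requires a finer order. Moreover, a direct appeal to bad sequences of forests would lose one level. In monotonic logic, acyclic function signatures were studied by Abadi, Rabinovich, and Sagiv (2010). Fiuk (2026) models hierarchies in GF by nested equivalence relations. These may serve as guards, which makes satisfiability Tower-complete without equality and undecidable with it. Our logic has equality, but $f(x)=f(y)$ is not a guard.

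## 2 Preliminaries

A *function signature* $\Gamma$ consists of finitely many sorts and finitely many sorted function symbols of positive arity. Sorts denote disjoint non-empty sets. Constants and predicates of all sorts and arities are always available. We call $\Gamma$ *hierarchical* if

- all its function symbols are unary;
- no two of them have the same argument sort;
- the edges from argument sorts to result sorts form no cycle.

Its *height* is the number of edges on a longest path.

Formulas of $\mathrm{GF}(\Gamma)$ are built from relational atoms and equations over arbitrary terms, using Boolean connectives and quantifiers $\exists\bar y(\rho\wedge\theta)$ and $\forall\bar y(\rho\to\theta)$. The *guard* $\rho$ contains $\bar y$ and all free variables of $\theta$. It is either a relational atom over variables and constants, or an equation $x=t$ where $t$ contains at most one variable. An unguarded existential quantifier in positive position abbreviates one guarded by a fresh varying predicate.

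**Circumscription.** A *pattern* $\mathsf{CP}$ specifies disjoint finite sets $\mathsf M$ and $\mathsf F$ of *minimized* and *fixed* unary predicates, and a strict partial order $\prec$ on $\mathsf M$. All other predicates *vary*. Put $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ if

1. $\mathfrak A$ and $\mathfrak B$ agree on sorts, constants, function symbols, and $\mathsf F$;
2. whenever $P\in\mathsf M$ and $P^{\mathfrak B}\not\subseteq P^{\mathfrak A}$, some $Q\prec P$ has $Q^{\mathfrak B}\subsetneq Q^{\mathfrak A}$;
3. some $P\in\mathsf M$ has $P^{\mathfrak B}\subsetneq P^{\mathfrak A}$ and $Q^{\mathfrak B}=Q^{\mathfrak A}$ for all $Q\prec P$.

*Circumscribed consequence* asks whether $\phi\models_{\mathsf{CP}}\psi$, that is, whether $\psi$ holds in every $<_{\mathsf{CP}}$-minimal model of $\phi$.

**Querying.** An *ontology* $\mathcal O$ is a finite set of sentences. A *database* $D$ is a finite set of relational atoms over constants, whose constants denote distinct elements. We identify $(\mathcal O,D)$ with the conjunction of $\mathcal O$, $D$, and these inequalities. *Circumscribed querying* asks whether $(\mathcal O,D)\models_{\mathsf{CP}}q$. The query $q$ is a relational atom over constants (AQ) or a Boolean union of conjunctive queries (UCQ), whose relational atoms may contain terms. For data complexity, everything but $D$ is fixed.

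**Example 1.** Let $\mathsf{box}$ map items to boxes, and consider
$$\forall x\,(\mathsf{Fragile}(x)\to\mathsf{Marked}(\mathsf{box}(x)))$$
with $D=\{\mathsf{Fragile}(a),\mathsf{Fragile}(b)\}$. Minimize $\mathsf{Marked}$ and fix $\mathsf{Fragile}$. The minimal models mark exactly the boxes that contain a fragile item. If we instead use a varying binary predicate to say that each fragile item is in a marked box, then every minimal model has just one marked box. We would conclude that $a$ and $b$ share a box.

**Fast-growing complexity.** We follow Schmitz (2016). Ordinals below $\varepsilon_0$ are written in Cantor normal form using $0$, $+$, and $\omega^{(\cdot)}$. We write $|\gamma|$ for the length of this term and $\oplus$ for the natural sum. Put $\omega_0(k)=k$ and $\omega_{h+1}(k)=\omega^{\omega_h(k)}$, so that $\Omega_h=\omega_h(1)$. Fundamental sequences are given by
$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)},\qquad\varepsilon_0(x)=\Omega_{x+1},$$
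where $\lambda$ is a limit. Let $F_0(x)=x+1$, $F_{\beta+1}(x)=F_\beta^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda(x)}(x)$.

The class $\mathcal F_{<\beta}$ contains the functions and languages computable in time bounded by a fixed iterate of some $F_\gamma$ with $\gamma<\beta$. For $\beta=\omega$, these are the primitive recursive ones. The class $\mathbf F_\beta$ contains the problems decidable in time $F_\beta(p(n))$ for some $p\in\mathcal F_{<\beta}$, and hardness refers to $\mathcal F_{<\beta}$ reductions. Thus $\mathbf F_3$ is Tower and $\mathbf F_\omega$ is Ackermann. For $\beta\ge3$, allowing time elementary in $F_\beta(p(n))$ gives the same class and suffices to compute $F_\beta(p(n))$ (Schmitz 2016, Lemma 4.6 and Theorem 5.1).

The upper bounds use two known results.

**Fact 1** (Bárány, Gottlob, and Otto 2014). *Let $\phi$ be a GF sentence and $q$ a UCQ over a relational signature. If $\phi\wedge\neg q$ is satisfiable, it has a finite model of size elementary in $|\phi|+|q|$.*

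**Fact 2** (Schmitz 2014, Theorem 3.3, with Schmitz 2016, Section 4.1.2). *Let $g$ be primitive recursive and strictly increasing with $g(x)>x$, and let $\beta\le\varepsilon_0$. There is a function $b$ such that $g^{\ell+1}(x)\le b(x)$ whenever $\omega^\beta>\gamma_0>\dots>\gamma_\ell$ and $|\gamma_i|\le g^i(x)$ for all $i$. For finite $\beta$, the function $b$ is primitive recursive. Otherwise $b=F_\beta\circ p$ with $p\in\mathcal F_{<\beta}$.*

## 3 Upper Bounds for Hierarchical Signatures

Throughout this section, $\Gamma$ is hierarchical of height at most $h$, where $h\ge1$.

### 3.1 Skeletons and Folds

Trees are rooted, unordered, of finite height, and labelled from a finite set. They may have any cardinality. A *child* of a tree is the subtree at a child of its root.

Consider maps between trees that preserve the root, parents, and labels. An injective such map is an *embedding*, and $s\sqsubseteq t$ means that $s$ embeds into $t$. Such a map is a *fold* if it sends the children of each node onto the children of its image. We write $s\preceq t$ if $t$ folds onto $s$. Equivalently, the root labels agree and

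- **(i)** there is an injection $\iota$ from the children of $s$ to those of $t$ with $a\preceq\iota(a)$ for all $a$;
- **(ii)** for every child $b$ of $t$ there is a child $a$ of $s$ with $a\preceq b$.

Dropping (ii) from this recursion characterizes $\sqsubseteq$. Both relations are transitive, and $\preceq$ implies $\sqsubseteq$.

Let $\Sigma$ be a finite set of unary predicates. The *skeleton* $\mathrm{sk}_\Sigma(\mathfrak A)$ is a tree on the elements of $\mathfrak A$ and a new root. The parent of $a$ is $f^{\mathfrak A}(a)$ if a function symbol $f$ applies to $a$, and the new root otherwise. The label of $a$ records its sort, the predicates from $\Sigma$ that it satisfies, and the constants that denote it. Only constants of the input are considered. A skeleton has height at most $h+1$.

Our aim is the following finite model property, which realizes $(\Diamond)$.

**Proposition 1.** *Let $\phi$ be a $\mathrm{GF}(\Gamma)$ sentence, $\psi$ a $\mathrm{GF}(\Gamma)$ sentence or a UCQ, and $n$ the total size of $\Gamma,\phi,\psi,\Sigma$. For every model $\mathfrak A$ of $\phi\wedge\neg\psi$, there is a finite model $\mathfrak B$ of $\phi\wedge\neg\psi$ with $\mathrm{sk}_\Sigma(\mathfrak B)\preceq\mathrm{sk}_\Sigma(\mathfrak A)$. Its size is bounded by each of*

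1. *$F_{\Omega_h}(p(n))$, for some $p\in\mathcal F_{<\Omega_h}$ that depends only on $h$;*
2. *$F_{\varepsilon_0}(p(n))$, for some fixed $p\in\mathcal F_{<\varepsilon_0}$;*
3. *$p(n)$, for some $p\in\mathcal F_{<\Omega_h}$ that depends only on $h$, $\Gamma$, and $\Sigma$.*

We first show that models can be pulled back along folds. This extends the cloning of elements by Lutz and Manière to whole subtrees.

**Lemma 1.** *Let $\pi$ fold a tree $s$ onto $\mathrm{sk}_\emptyset(\mathfrak B)$, where each constant occurs at exactly one node of $s$. There is a structure $\pi^{-1}\mathfrak B$ with $\emptyset$-skeleton $s$ that satisfies the same $\mathrm{GF}(\Gamma)$ sentences and UCQs as $\mathfrak B$, and that interprets every unary predicate $P$ as $\pi^{-1}(P^{\mathfrak B})$.*

*Proof.* The tree $s$ determines the sorts, functions, and constants of $\mathfrak A=\pi^{-1}\mathfrak B$. A *section* is an embedding $\sigma$ of $\mathrm{sk}_\emptyset(\mathfrak B)$ into $s$ with $\pi\circ\sigma=\mathrm{id}$. Every node of $s$ lies in the image of a section: start with the path to that node and extend downwards, using that $\pi$ is a fold. Both $\pi$ and the sections preserve functions and constants. Put
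$$R^{\mathfrak A}=\bigcup_{\sigma\text{ a section}}\sigma(R^{\mathfrak B}).$$
This interprets unary predicates as required. It also makes $\pi$ and all sections homomorphisms, so $\mathfrak A$ and $\mathfrak B$ satisfy the same UCQs.

We show by induction on $\theta$ that, for all sections $\sigma$,
$$\mathfrak B\models\theta(\bar b)\iff\mathfrak A\models\theta(\sigma\bar b).$$
For atoms, apply $\sigma$ or $\pi$. The only non-trivial step is from right to left for $\exists\bar y(\rho\wedge\theta)$. Suppose that $(\sigma\bar b,\bar a)$ satisfies $\rho\wedge\theta$ in $\mathfrak A$. This tuple lies in the image of a single section $\sigma'$. For a relational guard, this follows from the definition of $R^{\mathfrak A}$. For a guard $x=t$, it holds because the values of the variables lie on one branch. Hence $(\sigma\bar b,\bar a)=\sigma'(\bar b,\pi\bar a)$, and the induction hypothesis for $\sigma'$ shows that $\pi\bar a$ is a witness in $\mathfrak B$. ∎

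### 3.2 Small Models

For $N\ge1$, the *$N$-approximant* $s[N]$ of a tree $s$ is defined recursively. First replace each child $a$ by $a[N]$. Then give every isomorphism type that occurs at least $N$ times among the children exactly $\aleph_0$ occurrences. For given $N$, height, and label set, there are finitely many approximants, and their number has a primitive recursive bound.

An approximant has a finite *code*. At each node, represent every type of child that occurs infinitely often by one child marked $\omega$. Keep the other children, and mark them and the root with $1$. Marks count as part of the label. Let $\|v\|$ be the number of $\omega$-marks on the path from the root to $v$, inclusive. The approximant is recovered as the tree of all pairs $(v,\bar a)$ with $\bar a\in\mathbb N^{\|v\|}$. Parents are obtained by passing to the parent of $v$ and the corresponding prefix of $\bar a$.

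The following properties are checked in the appendix.

**Lemma 2.**

1. *If $s$ is countable, then $s\preceq s[N]$.*
2. *If $N\le N'$, then $s[N'][N]=s[N]$ and $s[N']\preceq s[N]$.*
3. *If $t$ has at most $N$ nodes, then $t\preceq s[N]$ implies $t\preceq s$. The same holds for $\sqsubseteq$.*
4. *If the codes of two approximants are related by $\preceq$, then so are the approximants. The same holds for $\sqsubseteq$.*

We first achieve $(\Diamond)$ with an approximant in place of the true skeleton.

**Lemma 3.** *There is a primitive recursive function $g_0$ such that, in the situation of Proposition 1 and for every $N\ge4^n+2$, some model $\mathfrak B$ of $\phi\wedge\neg\psi$ has a skeleton with at most $g_0(N)$ nodes and satisfies $\mathrm{sk}_\Sigma(\mathfrak B)\preceq\mathrm{sk}_\Sigma(\mathfrak A)[N]$.*

*Proof.* Let $U=\mathrm{sk}_\Sigma(\mathfrak A)[N]$. By induction on the height, having a given $N$-approximant is a first-order property of a subtree. A countable elementary substructure $\mathfrak A_0$ of $\mathfrak A$ therefore has the same approximant $U$. By Lemma 2(1), $U$ folds onto $\mathrm{sk}_\Sigma(\mathfrak A_0)$. Each constant occurs exactly once in $U$, as $N\ge2$. Lemma 1 gives a model $\mathfrak A_1$ of $\phi\wedge\neg\psi$ whose $\Sigma$-skeleton is $U$.

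We now remove the function symbols by representing elements as tuples. For every node $v$ of the code of $U$, take a predicate $\mathsf{Dom}_v$ of arity $\|v\|$. For every predicate $R$ and nodes $\bar v=v_1,\dots,v_r$ of matching sorts, take a predicate $R_{\bar v}$ of arity $\sum_j\|v_j\|$. A one-sorted structure $\mathfrak C$ for these predicates is *tidy* if

- $\mathsf{Dom}_{\mathrm{root}}$ is true;
- $\mathsf{Dom}_w=\mathsf{Dom}_v$ whenever $w$ is a child of $v$ marked $1$;
- $\mathsf{Dom}_v$ is the projection of $\mathsf{Dom}_w$ that drops the last position, whenever $w$ is a child of $v$ marked $\omega$;
- $R_{\bar v}\subseteq\mathsf{Dom}_{v_1}\times\dots\times\mathsf{Dom}_{v_r}$;
- for $P\in\Sigma$, the relation $P_v$ equals $\mathsf{Dom}_v$ if $P$ is in the label of $v$, and is empty otherwise.

Tidiness is expressible in GF. A tidy $\mathfrak C$ describes a $\Gamma$-structure $\mathfrak C^*$ whose elements are the pairs $(v,\bar a)$ with $v$ not the root and $\bar a\in\mathsf{Dom}_v$. Functions pass to the parent node and the corresponding prefix. Relations are read off the $R_{\bar v}$. A constant denotes the only element over the node $v$ that carries it, for which $\|v\|=0$. The structure $\mathfrak A_1$ has this form, with $\mathsf{Dom}_v=\mathbb N^{\|v\|}$.

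Formulas about $\mathfrak C^*$ translate into formulas about $\mathfrak C$ once a node $v$ is assigned to each free variable $x$. Replace $x$ by a tuple $\bar x$ of $\|v\|$ variables. Each term then becomes a node together with a prefix of such a tuple. A relational atom becomes an atom $R_{\bar v}$. An equation becomes false if the two nodes differ, and a conjunction of equations otherwise. An existential quantifier becomes a disjunction over nodes, followed by quantification over tuples in the corresponding relations $\mathsf{Dom}_v$. Universal quantifiers are dual.

This sends UCQs to UCQs, and it preserves guardedness. A relational guard becomes an atom that contains all new variables and, by tidiness, implies their $\mathsf{Dom}$ atoms. For a guard $x=t$, let $y$ be the variable of $t$, or let $y$ be $x$ if $t$ is ground. The translated guard is false or identifies $\bar x$ with a prefix of $\bar y$. Eliminate the quantified variables in these equations by substitution, and guard any remaining quantifier by the $\mathsf{Dom}$ atom of $y$.

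The translation of $\phi\wedge\neg\psi$ has a tidy model, namely the one that describes $\mathfrak A_1$. Replace nullary predicates by their truth values in this model. Fact 1 now gives a finite tidy model $\mathfrak C$, and we put $\mathfrak B=\mathfrak C^*$. All sizes involved have primitive recursive bounds in $N$.

Finally, $U$ folds onto $\mathrm{sk}_\Sigma(\mathfrak B)$. Define the fold from the root downwards, keeping the first component. For each child $w$ marked $\omega$, map the infinitely many children over $w$ onto the non-empty finite set of corresponding children in $\mathfrak B$. ∎

The same translation settles satisfiability without circumscription. Use the forest of sorts in place of the code, mark every sort $\omega$, take $\Sigma=\emptyset$, and represent each constant by a tuple of constants asserted to lie in its $\mathsf{Dom}$ relation. Each element is then represented by its sequence of ancestors, including itself. This is a polynomial reduction to GF with constants, which is in 2Exp (Grädel 1999).

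It remains to find a threshold at which the approximants stabilize. A sequence $x_1,\dots,x_r$ in a quasi-order is *bad* if $x_i\not\le x_j$ for all $i<j$. A *ranking* assigns ordinals to the finite bad sequences, including the empty one, so that proper extensions get strictly smaller ordinals. The next lemma is proved in the appendix.

**Lemma 4.** *For $h,d\ge1$, the finite trees of height at most $h$ over $d$ labels, ordered by $\preceq$, have a ranking with values below $\omega_h(2^{h-1}(4^hd+1))$. The rank is a primitive recursive function of $h$, $d$, and the sequence.*

Skeletons have height up to $h+1$, but we apply Lemma 4 only to their children. This is what makes the bound tight. We also keep constants out of the ranking, which matters for data complexity.

**Lemma 5.** *There are a primitive recursive function $g_1$ and numbers $K(d,h)$, for $d\ge1$ and $h\ge0$, with the following property. Let $s$ be a tree of height at most $h+1$. Suppose that $d$ labels are ordinary and every other label occurs at most once in $s$. Let $N_0<N_1<\cdots$, where $N_0$ is at least $2$, $h$, and the number of labels. Then there are ordinals*
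$$\omega_h(K(d,h))>\gamma_0\ge\gamma_1\ge\cdots$$
*such that $|\gamma_i|\le g_1(N_i)$, and $\gamma_i>\gamma_{i+1}$ whenever $s[N_i]\not\preceq s[N_{i+1}]$.*

*Proof.* Write $s_i=s[N_i]$, and $a_i=a[N_i]$ for children $a$ of $s$. We use induction on $h$. For $h=0$, let $\gamma_i\le d$ be the number of labels carried by at least $N_i$ children. If $\gamma_i=\gamma_{i+1}$, then $s_i=s_{i+1}$.

Let $h\ge1$. Call a tree *frequent at stage $i$* if it equals $a_i$ for at least $N_i$ children $a$. Put
$$\Delta_i=\{t\mid t\preceq t'\text{ for some }t'\text{ frequent at stage }i\},\qquad E_i=\{a\mid a_i\notin\Delta_i\}.$$
Isomorphic children count separately in $E_i$. Trees in $\Delta_i$ have only ordinary labels, because $N_i\ge2$ and folds preserve the set of labels. The size of $E_i$ is at most $N_i$ times the number of $N_i$-approximants. If $t$ is frequent at stage $i+1$, then $t[N_i]$ is frequent at stage $i$, so Lemma 2(2) gives $\Delta_{i+1}\subseteq\Delta_i$.

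Assign to stage $i$ the first of the following kinds that applies, if any.

1. $\Delta_{i+1}\ne\Delta_i$. Choose a tree $t_i\notin\Delta_{i+1}$ that is frequent at stage $i$.
2. Some child $a\notin E_i$ satisfies $b_i\not\preceq a_{i+1}$ for all children $b$. Put $u_i=a_{i+1}$.
3. Some child $a\in E_i$ satisfies $a_i\not\preceq a_{i+1}$.

*If no kind applies, then $s_i\preceq s_{i+1}$.* Condition (ii) holds because kinds 2 and 3 fail. For (i), first consider the children of $s_i$ that lie in $\Delta_i=\Delta_{i+1}$. There are countably many, and each is below a tree that occurs $\aleph_0$ times as a child of $s_{i+1}$. Assign distinct such copies to them. The other children of $s_i$ correspond one-to-one to the members $a$ of $E_i$. For these, $a_i\preceq a_{i+1}$, and hence $a_{i+1}\notin\Delta_{i+1}$. So $a_{i+1}$ keeps its multiplicity in $s_{i+1}$ and has not been used yet. We assign it to $a_i$.

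*The trees $t_i$ form a bad sequence, and so do the trees $u_i$.* Let $l<i$. We have $t_i\in\Delta_{l+1}$ and $t_l\notin\Delta_{l+1}$, so $t_l\not\preceq t_i$. Next, $u_l=b_{l+1}$ for some child $b$, and $b_i\preceq b_{l+1}$ by Lemma 2(2). Thus $u_l\preceq u_i$ would give $b_i\preceq u_i$, contrary to the choice of $u_i$.

By Lemma 2(4), the two sequences of codes are also bad. These codes have height at most $h$ and use at most $2d$ labels. Take their ranking from Lemma 4, with values below $\alpha=\omega_h(K')$. Let $\tau_i$ and $\upsilon_i$ be the ranks of the two sequences collected before stage $i$. The induction hypothesis gives ordinals $\gamma_i^a<\Omega_h\le\alpha$ for each child $a$. Define
$$\gamma_i=\alpha^2\cdot\tau_i+\alpha\cdot\upsilon_i+\bigoplus_{a\in E_i}\gamma_i^a.$$
Since $\alpha$ is a power of $\omega$, the last summand is below $\alpha$. The three components are therefore compared lexicographically, and $\gamma_i<\alpha^3\le\omega_h(3K')$. Put $K(d,h)=3K'$.

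At a stage of kind 1, the first component decreases. At any other stage it is unchanged, and $E_{i+1}\subseteq E_i$, since $a_{i+1}\preceq a_i$ and $\Delta_{i+1}=\Delta_i$. So no component increases. At a stage of kind 2, the second component decreases. At a stage of kind 3, some $a\in E_i$ has $\gamma_i^a>\gamma_{i+1}^a$. The third component then decreases, whether or not $a$ stays in $E_{i+1}$.

Finally, $i$, $|E_i|$, and the sizes of the codes collected before stage $i$ have primitive recursive bounds in $N_i$. By Lemma 4, so do $|\alpha|$, $|\tau_i|$, and $|\upsilon_i|$. Unfolding the definition through $h\le N_i$ levels gives such a bound on $|\gamma_i|$. ∎

*Proof of Proposition 1.* Choose a strictly increasing primitive recursive $g$ that exceeds $g_0$, $g_1$, and the identity. Put $N_0=4^n+2$ and $N_{i+1}=g(N_i)$. Apply Lemma 5 to $s=\mathrm{sk}_\Sigma(\mathfrak A)$, where a label is ordinary if it mentions no constant. The number $d$ of ordinary labels depends only on $\Gamma$ and $\Sigma$.

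By well-foundedness, there is a least $\ell$ with $s[N_\ell]\preceq s[N_{\ell+1}]$. Lemma 3 gives a model $\mathfrak B$ whose skeleton has at most $N_{\ell+1}$ nodes and satisfies
$$\mathrm{sk}_\Sigma(\mathfrak B)\preceq s[N_\ell]\preceq s[N_{\ell+1}].$$
Lemma 2(3) yields $\mathrm{sk}_\Sigma(\mathfrak B)\preceq s$.

Moreover, $\omega_h(K(d,h))>\gamma_0>\dots>\gamma_\ell$ and $|\gamma_i|\le g^i(N_1)$. Fact 2 thus bounds $N_{\ell+1}=g^\ell(N_1)$. The three bounds follow by taking $\beta=\Omega_h$, $\beta=\varepsilon_0$, and $\beta=\omega_{h-1}(K(d,h))<\Omega_h$, respectively. ∎

### 3.3 Circumscribed Consequence and Querying

**Theorem 1.** *Over hierarchical signatures, circumscribed consequence and circumscribed UCQ-querying are in $\mathbf F_{\varepsilon_0}$. For height at most $h$, where $h\ge1$, they are in $\mathbf F_{\Omega_h}$, and UCQ-querying is in $\mathcal F_{<\Omega_h}$ in data complexity.*

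*Proof.* Let $\mathfrak A$ be a minimal model of $\phi$ that falsifies $\psi$. Apply Proposition 1 with $\Sigma=\mathsf M\cup\mathsf F$ to obtain $\mathfrak B$ and a fold $\pi$ of $\mathrm{sk}_\Sigma(\mathfrak A)$ onto $\mathrm{sk}_\Sigma(\mathfrak B)$.

We claim that $\mathfrak B$ is minimal. Suppose that $\mathfrak B'<_{\mathsf{CP}}\mathfrak B$ is a model of $\phi$. It has the same $\emptyset$-skeleton as $\mathfrak B$. By Lemma 1, $\mathfrak A'=\pi^{-1}\mathfrak B'$ is a model of $\phi$ with the sorts, functions, and constants of $\mathfrak A$. For $P\in\Sigma$,
$$P^{\mathfrak A'}=\pi^{-1}(P^{\mathfrak B'})\qquad\text{and}\qquad P^{\mathfrak A}=\pi^{-1}(P^{\mathfrak B}).$$
Since $\pi$ is surjective, taking preimages preserves and reflects inclusion. Hence $\mathfrak A'<_{\mathsf{CP}}\mathfrak A$, a contradiction.

It therefore suffices to enumerate the structures up to the relevant bound of Proposition 1 and to test by exhaustive search whether one is a minimal countermodel. This takes time elementary in the bound and the input size. ∎

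## 4 Lower Bounds for Hierarchical Signatures

Given a word $w$, put $m=|w|+1$ and number the letters of ${\vdash}w{\dashv}$ from $0$ to $m$. The database $D_w$ has constants $c_0,\dots,c_m$ and the following facts:

- $\mathsf{Init}(c_i)$ and $L_a(c_i)$ for $i\le m$, where $a$ is the $i$-th letter;
- $\mathsf{Succ}(c_i,c_{i+1})$ for $i<m$;
- $\mathsf{NoSucc}(c_i,c_j)$ for $i<m$ and $j\le m$ with $j\ne i+1$;
- $\mathsf{Act}(c_m)$.

All our hardness results follow from one construction.

**Proposition 2.** *Let $\Gamma$ be hierarchical of height $h\ge1$, let $k\ge1$, and let $M$ be a deterministic Turing machine. One can compute in elementary time a $\mathrm{GF}(\Gamma)$ ontology $\mathcal O$ and a pattern $\mathsf{CP}$ with one minimized predicate such that, for all words $w$,*
$$(\mathcal O,D_w)\models_{\mathsf{CP}}\mathsf{Goal}(c_0)\iff M\text{ accepts }w\text{ within }F_{\omega_{h-1}(k)}(|w|)\text{ steps}.$$

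Choose a chain of function symbols $f_j\colon S_j\to S_{j-1}$ for $1\le j\le h$. The constants $c_i$ have sort $S_0$. The pattern minimizes a predicate $\mathsf{Flag}$. It fixes $\mathsf{Init}$ and *colour* predicates $C_0,\dots,C_k$ of sort $S_h$.

**Ordinals as trees.** We use the familiar representation of ordinals by trees (Kirby and Paris 1982). For $\alpha\le k$, let $T_0(\alpha)$ be a single node of colour $\alpha$. For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_r}<\omega_{j+1}(k+1)$ in Cantor normal form, let $T_{j+1}(\alpha)$ be an uncoloured root with children $T_j(\beta_1),\dots,T_j(\beta_r)$. Write $T=T_h$. Induction and monotonicity of the natural sum give
$$T(\alpha)\sqsubseteq T(\beta)\implies\alpha\le\beta.\tag{$*$}$$

Start from $(\alpha_0,x_0)=(\omega_h(k),|w|)$ and apply the steps
$$(\alpha+1,x)\mapsto(\alpha,x+1),\qquad(\lambda,x)\mapsto(\lambda(x),x)\quad\text{for limits }\lambda.$$
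This *Hardy computation* produces $\alpha_0>\dots>\alpha_\ell=0$. It ends with $x_\ell=F_{\omega_{h-1}(k)}(|w|)$, since the Hardy function of index $\omega^\beta$ is $F_\beta$ (see Schmitz 2016).

We have $x_j\le|w|+j$. The tree $T(\alpha_0)$ is a path, and step $j$ increases the maximal number of children by at most $x_j$. With $i=m+j$, each node of $T(\alpha_j)$ thus has at most $(i+1)^2$ children, and the tree has at most $(i+1)^{2h+1}$ nodes. We name its nodes, in preorder, by $(2h+1)$-tuples over $\{0,\dots,i\}$. The root is named $\bar0$.

**Bounded quantifiers.** Call an element $x$ of sort $S_0$ *standard with index $i$* if there are distinct elements $c_0=e_0,\dots,e_i=x$ such that $e_{j+1}$ is the only $\mathsf{Succ}$-successor of $e_j$, for all $j<i$. For standard $x$, let $\forall u{\le}x$ and $\exists u{\le}x$ range over $e_0,\dots,e_i$. A *bounded formula* is built from literals using $\wedge$, $\vee$, ordinary existential quantifiers, and these two quantifiers. The variable $x$ is never quantified.

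We simulate bounded formulas by scanning along $\mathsf{Succ}$, as in the propagation rules of Lutz and Manière. For each subformula $\theta(x,\bar z)$, take a varying predicate $[\theta](x,\bar z)$. Add the following implications, universally quantified and guarded by their left sides:
$$[\theta]\to\theta\ \text{ for literals},\qquad[\theta\wedge\theta']\to[\theta]\wedge[\theta'],$$
$$[\theta\vee\theta']\to[\theta]\vee[\theta'],\qquad[\exists z\,\theta]\to\exists z\,[\theta].$$
For $Qu{\le}x\,\theta$, take a fresh predicate $\mathsf{Scan}$ and add $[Qu{\le}x\,\theta]\to\mathsf{Scan}(x,\bar z,c_0)$. With $\nu=\exists u'(\mathsf{Succ}(u,u')\wedge\mathsf{Scan}(x,\bar z,u'))$, also add
$$\mathsf{Scan}(x,\bar z,u)\to\begin{cases}[\theta]\wedge(u=x\vee\nu)&\text{if }Q=\forall,\\ [\theta]\vee(u\ne x\wedge\nu)&\text{if }Q=\exists.\end{cases}$$

If $x$ is standard, a scan can only follow $e_0,\dots,e_i$. By induction, $[\theta]$ therefore implies $\theta$ for standard $x$. Conversely, if every element of $S_0$ is standard, the implications can be satisfied with $[\theta]$ equivalent to $\theta$. To see this, let $\mathsf{Scan}(x,\bar z,u)$ say that $u\le x$ and that the quantified formula holds with its range restricted to the interval from $u$ to $x$. Below, a bounded formula in an axiom stands for its bracketed predicate.

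**Computing the next tree.** Let $\mathcal K$ be the following class of finite structures, closed under isomorphism. The universe is $\{0,\dots,i\}$, with successor relation $\mathsf{Succ}$. The predicates $L_a$ spell a word ${\vdash}w{\dashv}$ on an initial segment $0,\dots,m$ and are arbitrary afterwards. There are further predicates $\mathsf{Child}$ and $\mathsf{Col}_0,\dots,\mathsf{Col}_k$, and a nullary predicate $\mathsf{Last}$. For $j=i-m$ and the Hardy computation determined by $w$, one of the following holds:

- $j\le\ell$, $\mathsf{Last}$ is false, and $\mathsf{Child}$ and the $\mathsf{Col}_c$ give the edges and colours of $T(\alpha_j)$ on the names of its nodes;
- $j=\ell+1$, $\mathsf{Last}$ is true, and $M$ does not accept $w$ within $x_\ell$ steps.

Membership in $\mathcal K$ is decidable in polynomial time. Indeed, at most $j$ steps of the Hardy computation are needed, their trees have polynomial size, and $x_\ell\le i$ in the second case. By Fagin's theorem (1974), $\mathcal K$ is defined by a sentence $\exists\bar X\,\Phi_0$ with $\Phi_0$ first-order. The usual construction obtains this sentence in elementary time from a polynomially clocked machine, and hence from $h$, $k$, and $M$.

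Put $\Phi_0$ in negation normal form and bound its quantifiers by $x$. Add $x$ as a first argument to $\bar X$, $\mathsf{Child}$, the $\mathsf{Col}_c$, and $\mathsf{Last}$. Call the resulting bounded formula $\Phi(x)$.

We next say that the described tree embeds below an element. For $z$ of sort $S_j$, define
$$\mathsf{Emb}_j(x,\bar u,z)=\mathsf{Role}_j(x,\bar u,z)\wedge\forall\bar v{\le}x\,(\mathsf{Role}_j(x,\bar v,z)\to\bar v=\bar u)\wedge\eta_j,$$
where $\eta_h=\bigwedge_c(\mathsf{Col}_c(x,\bar u)\to C_c(z))$ and, for $j<h$,
$$\eta_j=\forall\bar v{\le}x\,\big(\mathsf{Child}(x,\bar u,\bar v)\to\exists z'(f_{j+1}(z')=z\wedge\mathsf{Emb}_{j+1}(x,\bar v,z'))\big).$$
The predicates $\mathsf{Role}_j$ prevent one element from representing two nodes. For standard $x$, the formula $\mathsf{Emb}_0(x,c_0,\dots,c_0,y)$ thus yields a colour-preserving embedding of the described tree into the tree below $y$. Conversely, any such embedding provides suitable relations $\mathsf{Role}_j(x,\cdot,\cdot)$.

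**The ontology.** Besides the implications for bounded formulas, $\mathcal O$ contains the universal closures of the following formulas. Each of (1)–(4) is guarded by its first atom.
$$L_a(x)\to\neg L_b(x)\qquad(a\ne b)\tag{1}$$
$$\mathsf{Succ}(x,y)\wedge L_a(x)\to\mathsf{Init}(y)\wedge\neg\mathsf{NoSucc}(x,y)\qquad(a\ne{\dashv})\tag{2}$$
$$\mathsf{Act}(x)\to\Phi(x)\wedge(\mathsf{Last}(x)\vee\exists y\,\mathsf{Succ}(x,y))\tag{3}$$
$$\begin{aligned}\mathsf{Succ}(x,y)\wedge\mathsf{Act}(x)\to{}&\neg\mathsf{Last}(x)\wedge\mathsf{Act}(y)\wedge\forall u{\le}x\,(u\ne y)\\&\wedge\mathsf{Emb}_0(x,c_0,\dots,c_0,y)\end{aligned}\tag{4}$$
$$\mathsf{Flag}(c_0)\vee\big(\mathsf{Goal}(c_0)\wedge\exists x,y,y'\,(\mathsf{Succ}(x,y)\wedge\mathsf{Succ}(x,y')\wedge y\ne y')\big)\tag{5}$$
Axiom (5) lets a smaller model expose a defect, in the manner of Eiter and Gottlob (1993).

Consider any model of $(\mathcal O,D_w)$ and a standard element $x\in\mathsf{Act}$ of index $m+j$. By (4), $\mathsf{Succ}$ restricts to the successor relation on the elements up to $x$. By (1) and $D_w$, the first $m+1$ of them spell ${\vdash}w{\dashv}$. Axiom (3) therefore gives:

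> $(\dagger)$ If $j\le\ell$, then $\mathsf{Last}(x)$ is false and $x$ describes $T(\alpha_j)$. If $j=\ell+1$, then $\mathsf{Last}(x)$ is true and $M$ does not accept $w$ within $x_\ell$ steps.

*Proof of Proposition 2.* Suppose first that a minimal model falsifies $\mathsf{Goal}(c_0)$. By (5), it satisfies $\mathsf{Flag}(c_0)$. Its relation $\mathsf{Succ}$ is a partial function. Otherwise we would get a smaller model by emptying $\mathsf{Flag}$, adding $\mathsf{Goal}(c_0)$, and making the fresh guard in (5) total.

Hence $c_m$ is standard and in $\mathsf{Act}$. By (3) and (4), each standard element of $\mathsf{Act}\setminus\mathsf{Last}$ has a successor that is again standard and in $\mathsf{Act}$. By $(\dagger)$, this continues up to index $m+\ell+1$, and $M$ does not accept $w$ within $x_\ell$ steps.

Conversely, suppose that $M$ does not accept $w$ within $x_\ell$ steps. Define $\mathfrak A$ as follows.

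- The sort $S_0$ consists of $r_0,\dots,r_{m+\ell+1}$, with $r_i=c_i$ for $i\le m$.
- The sorts $S_1,\dots,S_h$, the functions $f_j$, and the colours place $T(\alpha_j)$ at $r_{m+1+j}$, for $0\le j\le\ell$. These sorts are non-empty because $T(\alpha_0)$ has height $h$.
- Other sorts are singletons, and other functions are arbitrary.
- $\mathsf{Succ}$ links each $r_i$ to $r_{i+1}$, and $\mathsf{Act}$ holds from $r_m$ onwards.
- $\mathsf{Init}$, $\mathsf{NoSucc}$, and the $L_a$ are as listed in $D_w$.
- $\mathsf{Flag}=\{c_0\}$ and $\mathsf{Goal}=\emptyset$.

Interpret the remaining predicates by witnesses for membership in $\mathcal K$, the identity embeddings, and the intended meanings of the brackets and scans. Make all fresh guards total. Then $\mathfrak A$ is a model of $(\mathcal O,D_w)$ that falsifies $\mathsf{Goal}(c_0)$.

Suppose that $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ is also a model. We show by induction that $r_{i+1}$ is the only successor of $r_i$ in $\mathfrak B$, for all $i\le m+\ell$. For $i<m$, this follows from (2) and $D_w$, as $\mathsf{Init}$ is fixed.

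Let $i=m+j$ with $j\le\ell$. By the induction hypothesis and (4), $r_i$ is standard and in $\mathsf{Act}$. By $(\dagger)$ and (3), it has a successor. By (4), any successor differs from $r_0,\dots,r_i$, so it is $r_{m+1+j'}$ for some $j'\ge j$. Functions and colours are fixed, so (4) also gives $T(\alpha_j)\sqsubseteq T(\alpha_{j'})$. Now $(*)$ yields $\alpha_j\le\alpha_{j'}$, and hence $j'=j$.

By $(\dagger)$ and (4), the last element $r_{m+\ell+1}$ has no successor. Thus $\mathsf{Succ}^{\mathfrak B}$ is a partial function. But $\mathsf{Flag}^{\mathfrak B}$ is empty, which contradicts (5). So $\mathfrak A$ is minimal. ∎

**Theorem 2.** *Let $\Gamma$ be hierarchical of height $h\ge1$.*

1. *Circumscribed consequence, AQ-querying, and UCQ-querying in $\mathrm{GF}(\Gamma)$ are $\mathbf F_{\Omega_h}$-complete.*
2. *If the hierarchical signature is part of the input, they are $\mathbf F_{\varepsilon_0}$-complete.*
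3. *A language has the form $\{w\mid(\mathcal O,D_w)\models_{\mathsf{CP}}q\}$, for a $\mathrm{GF}(\Gamma)$ ontology $\mathcal O$ and an AQ or UCQ $q$, if and only if it is in $\mathcal F_{<\Omega_h}$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds it suffices to treat AQ-querying, which is a special case of the other problems. By padding, every problem in $\mathbf F_\beta$ reduces to acceptance by a fixed machine within $F_\beta(|w|)$ steps. Since
$$F_{\Omega_h}(n)=F_{\omega_{h-1}(n+1)}(n)\qquad\text{and}\qquad F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n),$$
Proposition 2 gives Point 1 with $k=|w|+1$, and Point 2 with $h=k=|w|+1$.

For Point 3, the ordinals $\omega_{h-1}(k)$ are cofinal in $\Omega_h$. Each function in $\mathcal F_{<\Omega_h}$ is therefore eventually dominated by some $F_{\omega_{h-1}(k)}$. Handle the finitely many exceptional inputs by table lookup, and apply Proposition 2 with this fixed $k$. ∎

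The provably total computable functions of Peano arithmetic (PA) are exactly those in $\mathcal F_{<\varepsilon_0}$ (see Schwichtenberg and Wainer 2012, Chapter 4). Call a language *provably decidable* if it is decided by a Turing machine whose termination on all inputs is provable in PA.

**Corollary 1.** *Over hierarchical signatures, fixed ontologies, patterns, and queries define exactly the provably decidable languages on the databases $D_w$. Circumscribed consequence with the hierarchical signature as part of the input is decidable, but not provably decidable.*

*Proof.* The first statement is Theorem 2(3), taken over all $h$. If consequence were in $\mathcal F_{<\beta}$ for some $3\le\beta<\varepsilon_0$, the reduction $w\mapsto D_w$ would put every language of $\mathcal F_{<\varepsilon_0}$ into $\mathcal F_{<\beta}$. This contradicts the time hierarchy theorem. ∎

## 5 Non-Hierarchical Signatures

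**Theorem 3.** *If $\Gamma$ is not hierarchical, then circumscribed AQ-querying and circumscribed consequence in $\mathrm{GF}(\Gamma)$ are undecidable, even with one minimized predicate.*

*Proof.* Interpret every sort as a copy of $\mathbb N$. We give an existential formula $\mathsf{Next}(x,x')$, using only function symbols and fixed unary predicates $P,Q$, together with an interpretation in which it defines $x'=x+1$. One of three cases applies.

- *A symbol $f$ has arity at least two.* Take $\exists\bar y\,(P(f(x,\bar y))\wedge Q(f(x',\bar y)))$, with $P=\{0\}$ and $Q=\{1\}$. Let $f(i,j,\dots)$ be $0$ if $i=j$, be $1$ if $i=j+1$, and be $2$ otherwise.
- *Two unary symbols $f,g$ share their argument sort.* Take
$$\exists z,z'\,(P(z)\wedge Q(z')\wedge f(z)=x\wedge g(z)=g(z')\wedge f(z')=x').$$
Let $P$ and $Q$ be the even and odd numbers, and put $f(i)=\lceil i/2\rceil$ and $g(i)=\lfloor i/2\rfloor$.
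- *Unary symbols form a cycle.* Let $t(x)$ be their composition along a simple cycle, and take $x'=t(x)$. Interpret one of them as the successor and the others as the identity.

We reduce from the undecidable problem of whether a finite set of tiles, with horizontal and vertical compatibility relations $H$ and $V$, tiles $\mathbb N^2$ (Berger 1966). The database is $\{\mathsf{Grid}(c_0,c_0)\}$. The ontology says that each pair in $\mathsf{Grid}$ satisfies exactly one tile predicate $R_a$. It contains
$$\mathsf{Grid}(x,y)\to\exists x'\Big(\mathsf{Next}(x,x')\wedge\mathsf{Grid}(x',y)\wedge\bigvee_{(a,b)\in H}\big(R_a(x,y)\wedge R_b(x',y)\big)\Big),$$
the analogous axiom for the second coordinate and $V$, and axiom (5) with $\mathsf{Next}$ in place of $\mathsf{Succ}$. Only $\mathsf{Flag}$ is minimized.

A tiling yields a model over the above interpretation with $\mathsf{Flag}=\{c_0\}$ and $\mathsf{Goal}=\emptyset$. It is minimal because $\mathsf{Next}$ is functional and depends only on fixed symbols.

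Conversely, in a minimal model that falsifies $\mathsf{Goal}(c_0)$, the relation $\mathsf{Next}$ is a partial function, as in Proposition 2. The axioms then give a sequence $c_0=e_0,e_1,\dots$ along $\mathsf{Next}$ with $\mathsf{Grid}(e_i,e_j)$ for all $i,j$. The tiles of these pairs form a tiling. ∎

## 6 Conclusion

With unary minimized and fixed predicates, circumscribed GF remains decidable for exactly the hierarchical signatures of fixed functions. The Tower bound of Lutz and Manière is the first in a sequence of tight bounds that continues with Ackermann and climbs to $\varepsilon_0$.

Our lower bound uses equality, disjunction, and predicates whose arity grows with the input. We leave open whether it holds for bounded arity or for guarded existential rules. We also have not determined the effect of hierarchical functions on circumscribed FO² and C², or of letting some function symbols vary.

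## A Proofs for Section 3

### A.1 Proof of Lemma 2

Points 1–3 are proved by induction on the height.

*Point 1.* Each child $a$ satisfies $a\preceq a[N]$. Since $s$ is countable, no multiplicity decreases in forming $s[N]$. This gives (i). Every child of $s[N]$ has the form $a[N]$, which gives (ii).

*Point 2.* By induction, $a[N'][N]=a[N]$ for each child $a$. The number of children with a given $N$-approximant is therefore the same in $s$ and $s[N']$, unless it is at least $N'\ge N$ in both. Thus $s[N'][N]=s[N]$. Now apply Point 1 to the countable tree $s[N']$.

*Point 3.* The injection in (i) uses at most $N$ children of $s[N]$. For each isomorphism type, $s$ has at least as many children with that approximant as the injection uses. By induction, we can redirect it to these children. For (ii), each child $b$ of $s$ has $a\preceq b[N]$ for some child $a$ of $t$, and induction gives $a\preceq b$.

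*Point 4.* A fold or embedding $\pi$ between codes preserves marks. The map $(v,\bar a)\mapsto(\pi v,\bar a)$ is then a fold or embedding, respectively, between the approximants. ∎

### A.2 Proof of Lemma 4

We first rank $\sqsubseteq$ and then reduce $\preceq$ to it. The first step follows the method of residuals (Schmitz and Schnoebelen 2011). Balasubramanian and Schmidt (2026) give length bounds for this order, but Lemma 5 needs the ranking itself. The second step handles (ii) by complementation, in the spirit of Balasubramanian's (2020) treatment of the minoring order.

**Step 1.** *The finite trees of height at most $h\ge1$ over $d$ labels, ordered by $\sqsubseteq$, have a ranking below $\omega_h(2^{h-1}(d+1))$.*

With each bad sequence we associate a finite list of *cells*. These are sets of trees that together contain every tree by which the sequence can be extended. Each cell has an ordinal *weight*, and the rank of the sequence is the natural sum of $\omega^{\text{weight}}$ over its cells. When a tree $t$ is appended, we take the first cell containing $t$. We replace it by finitely many cells of smaller weight that contain all its members $t'$ with $t\not\sqsubseteq t'$. The rank then strictly decreases.

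For $h=1$, a cell is given by a root label, a set $X$ of labels, and a multiset $Z$ of labels. It contains the trees with that root label whose children are those in $Z$ together with extra children labelled outside $X$. Its weight is $d-|X|$. Initially there is one cell for each root label, with $X$ and $Z$ empty.

Suppose that $t$ has $k$ extra children. If $t'$ is in the same cell and $t\not\sqsubseteq t'$, then the label $y$ of some extra child of $t$ occurs $k'<k$ times among the extra children of $t'$. For each such $y$ and $k'$, take the cell obtained by adding $y$ to $X$ and $k'$ copies of $y$ to $Z$. All ranks are below $\omega^{d+1}$.

Now let $r$ be a ranking for height $h$, with values below $\alpha=\omega_h(K)$. A cell for height $h+1$ has the form $(c,\sigma;\sigma_1,\dots,\sigma_l)$, where $c$ is a label and the other entries are bad sequences of trees of height at most $h$. It contains the trees with root label $c$ whose children can be listed as $x_1,\dots,x_l,y_1,\dots,y_k$ so that every $\sigma_ix_i$ and every $\sigma y_j$ is bad. Its weight is
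$$\alpha\cdot r(\sigma)+\bigoplus_i r(\sigma_i)<\alpha^2.$$
Initially there is one cell for each $c$, with $\sigma$ empty and $l=0$.

Given $t$, take the first such listing of its children and replace its cell by the following cells:

- for each $i\le l$, the cell with $\sigma_ix_i$ in place of $\sigma_i$;
- for each $j\le k$ and $0\le k'<k$, the cell with $\sigma y_j$ in place of $\sigma$, and with $k'$ empty sequences added to $\sigma_1,\dots,\sigma_l$.

All have smaller weight. Let $t'$ be in the old cell, with children $x'_i$ and $y'_e$, and suppose that $t\not\sqsubseteq t'$. If $x_i\not\sqsubseteq x'_i$ for some $i$, then $t'$ is in a cell of the first kind. Otherwise some $y_j$ embeds into only $k'<k$ of the $y'_e$, since a greedy assignment would else embed $t$ into $t'$. Assigning these $k'$ children to the new empty sequences puts $t'$ in a cell of the second kind. All ranks are below $\omega^{\alpha^2}\le\omega_{h+1}(2K)$.

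A bad sequence with $m$ nodes in total produces at most $d+m^2$ cells. Each has at most $m+1$ component sequences, each with at most $m$ nodes. The recursion has depth $h$, so ranks are computable in time elementary in $h$, $d$, and $m$.

**Step 2.** *For a label set $C$ of size $d$, there are maps $R_j$ from finite $C$-labelled trees of height at most $j$ to finite $C_j$-labelled trees of height at most $j$, with $|C_j|\le4^jd$, such that*
$$R_j(s)\sqsubseteq R_j(t)\implies s\preceq t.$$

Let $C_0=C$, and let $R_0$ be the identity. Let $C_{j+1}$ be the disjoint union of $C$, $C_j$, and $C_j\times\{1,\omega\}$. To define $R_{j+1}(s)$, let $N$ be the least positive integer that bounds the size of $R_j(a)$ for all children $a$ of $s$. Keep the root label, and give the root two kinds of children:

- the tree $R_j(a)$, for each child $a$ of $s$;
- the code of each $N$-approximant over $C_j$ of height at most $j$ into which none of these trees $R_j(a)$ embeds.

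The two kinds use disjoint labels, so embeddings respect them.

Suppose that $R_{j+1}(s)\sqsubseteq R_{j+1}(t)$. The root labels agree, and the children of the first kind give (i) by induction. For (ii), let $b$ be a child of $t$. By induction it suffices to find a child $a$ of $s$ with $R_j(a)\sqsubseteq R_j(b)$. Assume that there is none. By Lemma 2(3), no $R_j(a)$ embeds into $u=R_j(b)[N]$. The code of $u$ is therefore a child of $R_{j+1}(s)$. It embeds into a child of $R_{j+1}(t)$ of the second kind, which is the code of some approximant $u'$. Lemma 2(1) and (4) give
$$R_j(b)\sqsubseteq u\sqsubseteq u',$$
contrary to the definition of the children of $R_{j+1}(t)$.

The maps $R_j$ are primitive recursive, uniformly in $j$ and $C$. Since $R_h$ sends $\preceq$-bad sequences to $\sqsubseteq$-bad sequences, composing it with the ranking of Step 1 proves the lemma. ∎
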